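# The Exact Range of the Strong Law of Large Numbers for Triangular Arrays of Monotone Functions of an Associated Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider arrays whose $n$th row is obtained by applying a centred nondecreasing function $g_n$ to the first $k_n$ terms of one real, strictly stationary associated sequence, and whose row covariance sums are bounded. For nondecreasing $k_n$, the row sums are almost surely $o(n)$ for all such arrays if and only if $\sum_n n^{-1}\sup_{m\ge n}k_m^2/m^3<\infty$. For $k_n\asymp n^\gamma$ this is the range $\gamma<3/2$ of Dewan and Prakasa Rao (1997), whose hypothesis linking different rows is thus unnecessary for these arrays. It is also shown that the expected supremum, over all nondecreasing functions, of a standardized sum of $k$ terms has worst-case order exactly $k^{1/6}(\log k)^{1/3}$ among such sequences.

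**Key Words:** Strong law of large numbers, associated random variables, triangular array, monotone functions, lower bound.

## 1 Introduction

Random variables are associated, in the sense of Esary, Proschan and Walkup (1967), when any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. Strong laws for a single associated sequence are due to Newman (1984), Birkel (1989) and Sangaré and Lo (2015), among others. Results that are uniform over indicators or other function classes were given by Bagai and Prakasa Rao (1991), Yu (1993), Shao and Yu (1996) and Sangaré, Lo and Traoré (2019), under conditions on the dependence of the underlying sequence. Strong laws for arrays usually rest on complete convergence, as in Lita da Silva (2019), or on closeness of neighbouring rows, as in Atchadé (2009).

The closest earlier result is that of Dewan and Prakasa Rao (1997). Let $\{X_{nj},1\le j\le k_n\}$ have centred, strictly stationary associated rows with sums $S_{n,k_n}$. They assume that

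$$\sum_{j=1}^{k_n}\operatorname{Cov}(X_{n1},X_{nj})\le c\quad\text{for all }n\tag{1.1}$$

and that, for some $\delta>1$,

$$E\max_{n^2<j\le (n+1)^2}|S_{j,k_j}-S_{n^2,k_{n^2}}|^2=O(n^{4-\delta}).\tag{1.2}$$

They conclude that $S_{n,k_n}/n\to0$ a.s. if $k_n=O(n^\gamma)$ with $\gamma<3/2$. Their application to density estimation is built from arrays of the form

$$X_{nj}=g_n(X_j)-Eg_n(X_1),$$

where $\{X_j\}$ is one real, strictly stationary associated sequence, $g_n$ is monotone and $Eg_n^2(X_1)<\infty$. We call these *monotone arrays*. Changing signs if necessary, we take each $g_n$ nondecreasing. No relation between different $g_n$ is assumed.

We prove that every monotone array satisfying (1.1) obeys the strong law, without (1.2), if

$$\sum_{n=1}^\infty\frac{q_n}{n}<\infty,\qquad\text{where}\quad q_n=\sup_{m\ge n}\frac{k_m^2}{m^3}.\tag{1.3}$$

This follows in Section 2 from a bound that is uniform over all nondecreasing functions and needs neither covariance decay nor ergodicity. In Section 3 we show that this bound has the right order, including its logarithm, and that (1.3) is necessary when $k_n$ is nondecreasing. We also show that, if (1.2) is retained with $1<\delta<2$, the exact range for general arrays is $\gamma<1+\delta/2$. So $3/2$ cannot be replaced by a larger number in the theorem of Dewan and Prakasa Rao. Section 4 gives two applications.

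The following standard facts are used.

(P1) Independent variables are associated. Association is preserved by unions of independent families, nondecreasing maps and limits in distribution (Esary, Proschan and Walkup (1967)).

(P2) Hoeffding's identity holds for square integrable variables: $\operatorname{Cov}(Y,Y')=\iint\operatorname{Cov}(1\{Y>x\},1\{Y'>y\})\,dx\,dy$.

(P3) If $\phi,\psi,\Phi-\phi,\Psi-\psi$ are square integrable nondecreasing functions of associated variables, then $\operatorname{Cov}(\phi,\psi)\le\operatorname{Cov}(\Phi,\Psi)$ (Newman (1980)).

(P4) Partial sums of centred, square integrable associated variables satisfy $E(\max_{m\le k}S_m)^2\le\operatorname{Var}S_k$ (Newman and Wright (1981)).

(P5) A strictly stationary associated sequence is a.s. a fixed nondecreasing function of another such sequence with any prescribed continuous marginal $H$. Indeed, let $F$ be the original marginal and let $U_j$ be new independent uniform variables. Then $X_j'=H^{-1}((1-U_j)F(X_j-)+U_jF(X_j))$ has marginal $H$, and $X_j=F^{-1}(H(X_j'))$ a.s. (Rüschendorf (2009)). The sequence $\{X_j'\}$ is associated by (P1).

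## 2 SLLN for Monotone Arrays

Let $\{X_i\}$ be strictly stationary and associated. In this section $C$ denotes absolute constants. Put

$$S_m(g)=\sum_{i=1}^m\{g(X_i)-Eg(X_1)\},$$

$$Z_k=\sup\Big\{\max_{m\le k}|S_m(g)|:\ g\text{ nondecreasing},\ \operatorname{Var}S_k(g)\le k\Big\},$$

where the supremum is the essential supremum of this family of random variables. For $m\le k\le2m$ we have $\operatorname{Var}S_k(g)\le\operatorname{Var}S_{2m}(g)\le4\operatorname{Var}S_m(g)$. Hence

$$Z_m\le2Z_k,\qquad m\le k\le 2m.\tag{2.1}$$

Define $Z_k^+$ in the same way without the absolute value. It also satisfies (2.1). Since $\{-X_i\}$ is associated, it suffices to bound $Z_k^+$. By (P5) we may assume, and do so in the two lemmas, that $X_1$ has density $30x^2(1-x)^2$ on $(0,1)$. Its distribution function then satisfies $4x^3\le F(x)\le10x^3$ on $[0,1/2]$. Let

$$G_m(t)=\sum_{i=1}^m\big(1\{X_i>t\}-\Pr[X_1>t]\big),\qquad \Gamma_k(s,t)=\frac1k\operatorname{Cov}(G_k(s),G_k(t)).$$

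The kernel $\Gamma_k$ is a sum over lags $l$ of nonnegative covariances with weights $(1-|l|/k)_+$. Thus it is nondecreasing in $k$, and

$$F(s\wedge t)(1-F(s\vee t))\le\Gamma_k(s,t)\le k.\tag{2.2}$$

For $j\ge2$ put $h=2^{-j}$ and $I_a=[ah,(a+1)h)$, $0\le a<2^j$. Call $a$ *interior* if $1\le a\le2^j-2$. Let $\mu_a$ be the infimum of $\Gamma_k$ on $I_a\times I_a$. By (2.2), $\mu_a\ge h^3$ for interior $a$. Define

$$\omega(k,j)=2+h\sum_{a\text{ interior}}\log_2^+(\mu_{a-1}/\mu_a).$$

**Lemma 2.1:** *For positive integers $\kappa_2\le\dots\le\kappa_J$,*

$$\sum_{j=2}^J\omega(\kappa_j,j)\le8J+2\log_2\kappa_J.$$

*Proof:* Let $\phi_1=0$. For $j\ge 2$, let $\phi_j$ equal $\log_2^+(8^J\mu_a)$ on $I_a$, where $I_a$ and $\mu_a$ correspond to $(\kappa_j,j)$. As $j$ increases, the cells shrink and the kernel increases. Therefore

$$0=\phi_1\le\phi_2\le\dots\le\phi_J\le3J+\log_2\kappa_J.$$

Write $\mathcal D(\phi)$ for the sum of the sizes of the downward jumps of a step function $\phi$. Since $8^J\mu_a\ge1$ for interior $a$, we have $\omega(\kappa_j,j)\le2+2^{-j}\mathcal D(\phi_j)$.

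The function $\phi_i-\phi_{i-1}$ is nonnegative and constant on cells of length $2^{-i}$. So $\mathcal D(\phi_i-\phi_{i-1})\le2^i\int_0^1(\phi_i-\phi_{i-1})$. By subadditivity of $\mathcal D$,

$$\sum_{j=2}^J2^{-j}\mathcal D(\phi_j)\le\sum_{i=2}^J\sum_{j\ge i}2^{i-j}\int_0^1(\phi_i-\phi_{i-1})=2\int_0^1\phi_J.$$

The lemma follows. ∎

**Lemma 2.2:** *For $k\ge1$, $j\ge2$ and $h=2^{-j}$, there are random variables $T,V\ge0$ such that*

$$Z_k^+\le Ckh+T+V,\qquad ET\le Ckh^{3/2},\qquad EV^2\le Ckh^{-1}\omega(k,j).$$

*Proof:* Let $g$ be nondecreasing with $\operatorname{Var}S_k(g)\le k$. We may take $g$ left continuous. Let $\nu$ be its Stieltjes measure on $(0,1)$. Then

$$S_m(g)=\int G_m\,d\nu,\qquad\iint\Gamma_k\,d\nu\,d\nu\le1.\tag{2.3}$$

By (2.2) and (2.3), both $\nu[x,1/2]$ and $\nu[1/2,1-x]$ are at most $x^{-3/2}$ for $0<x\le 1/2$. Summing over dyadic intervals gives $\int\min(t,1-t)^2\,d\nu\le C$.

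For interior $a$, put $J_a=I_{a-1}\cup I_a$ and $Q_a=\Pr[X_1\in J_a]$. Since $Q_a\le Ch\min(t,1-t)^2$ for all $t\in I_a$,

$$\sum_{a\text{ interior}}Q_a\,\nu(I_a)\le Ch.\tag{2.4}$$

*Step 1: the end cells.* On $I_0$ we have $G_m(t)\le kF(t)\le10kht^2$. So this cell contributes at most $Ckh$ to $S_m(g)$. The last cell contributes at most

$$T=\sum_{i=1}^k(1-X_i)^{-3/2}\,1\{X_i>1-h\},$$

and $ET\le20kh^{3/2}$.

*Step 2: truncation in an interior cell.* Let $u$ be the left endpoint of $J_a$. For $t\in J_a$ define

$$M_a(t)=\max_{0\le m\le k}\sum_{i=1}^m\big(1\{X_i>t\}-\Pr[X_1>u]\big),$$

$$\theta_a=2EM_a(u),\qquad Y_a(t)=(M_a(t)-\theta_a)_+.$$

The process $Y_a$ is nonincreasing in $t$, and $\Pr[Y_a(t)=0]\ge1/2$ by Markov's inequality. For $t\in I_a$ and $m\le k$,

$$G_m(t)\le kQ_a+\theta_a+Y_a(t).\tag{2.5}$$

Also $G_m(u)\le G_m(t)+\#\{i\le k:X_i\in J_a\}$. Integrate this inequality over $I_a$ against $\nu$, maximize over $m$, take expectations and apply (P4). This gives

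$$\theta_a\nu(I_a)\le2\sqrt k\,v_a+2kQ_a\nu(I_a),\qquad v_a^2=\iint_{I_a\times I_a}\Gamma_k\,d\nu\,d\nu.$$

Since $\Gamma_k\ge0$, we have $\sum v_a^2\le1$, and hence $\sum v_a\le h^{-1/2}$. Together with (2.4), (2.5) and Step 1, this yields

$$\max_{m\le k}S_m(g)\le Ckh+T+2\sqrt{k/h}+\sum_{a\text{ interior}}\int_{I_a}Y_a\,d\nu.\tag{2.6}$$

*Step 3: a lower bound for the kernel.* For $s\le t$ in $J_a$ we claim that

$$\tfrac14EY_a^2(t)\le\operatorname{Cov}(Y_a(s),Y_a(t))\le k\Gamma_k(s,t).\tag{2.7}$$

Changing one indicator $1\{X_i>t\}$ from 0 to 1 raises $G_k(t)$ by 1 and raises $Y_a(t)$ by an amount in $[0,1]$. The same holds at $s$. So (P3) gives the right inequality.

For the left inequality use (P2), whose integrand is nonnegative by association. If $0<x<y$, then $Y_a(t)>y$ implies $Y_a(s)>x$. The integrand there equals

$$\Pr[Y_a(t)>y]\,\Pr[Y_a(s)\le x]\ge\tfrac12\Pr[Y_a(t)>y].$$

Integration over $0<x<y$ proves (2.7).

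*Step 4: subdivision of the cells.* The function $w_a(t)=EY_a^2(t)/(4k)$ is nonincreasing. By (2.7), $\Gamma_k(s,t)\ge w_a(s\vee t)$ on $J_a\times J_a$. In particular $w_a\le\mu_{a-1}$ on $I_a$. Partition $I_a$ into the nonempty intervals among

$$L_{a,0}=\{t\in I_a:w_a(t)\le\mu_a\},\qquad L_{a,l}=\{t\in I_a:2^{l-1}\mu_a<w_a(t)\le2^l\mu_a\},\quad l\ge1.$$

There are at most $2+\log_2^+(\mu_{a-1}/\mu_a)$ of them. So all interior cells together give at most $h^{-1}\omega(k,j)$ intervals.

For $L=L_{a,l}$ put $\rho_L=2^l\mu_a$ and $Y_L=\sup_{t\in L}Y_a(t)$. Monotone convergence gives $EY_L^2\le4k\rho_L$. Moreover $\Gamma_k\ge\rho_L/2$ on $L\times L$, so (2.3) gives $\sum_L\rho_L\nu(L)^2\le2$. By the Cauchy–Schwarz inequality, the last sum in (2.6) is at most $(2\sum_LY_L^2/\rho_L)^{1/2}$. Take

$$V=2\sqrt{k/h}+\Big(2\sum_LY_L^2/\rho_L\Big)^{1/2}.$$

This variable satisfies the stated moment bound, and neither $T$ nor $V$ depends on $g$. ∎

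**Theorem 2.3:** *Let $\{X_i\}$ be any real, strictly stationary associated sequence.*

*(i) For $k\ge2$, $EZ_k\le Ck^{2/3}(\log k)^{1/3}$.*

*(ii) If the positive integers $k_n$ satisfy (1.3), then $Z_{k_n}/n\to0$ a.s. Consequently every monotone array with these row lengths that satisfies (1.1) has $S_{n,k_n}/n\to0$ a.s.*

*Proof:* (i) Lemma 2.1 gives $\omega(k,j)\le8j+2\log_2k$. Apply Lemma 2.2 with $2^j\asymp(k/\log k)^{1/3}$.

(ii) Fix $\varepsilon>0$. The sequence $q_{2^j}$ is positive, nonincreasing and summable. Let $p_j'$ be the least integer power of 2 not below $\varepsilon^{-3}q_{2^j}$, and let $p_j=\max_{1\le i\le j}2^{i-j}p_i'$. Then

$$p_j\ge\varepsilon^{-3}q_{2^j},\qquad p_j/2\le p_{j+1}\le p_j,\qquad\sum_jp_j<\infty.$$

Put $\kappa_j=8^j/p_j$, $n_j=4^j/p_j$ and $k(j,l)=\max(1,2^{-l}\kappa_j)$ for integers $l\ge0$. When $2^l\le\kappa_j$, Lemma 2.2 and Markov's inequality give

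$$\Pr[Z^+_{k(j,l)}>Cn_j]\le C2^{-l}\big\{2^{-j/2}+p_j\,\omega(k(j,l),j)\big\}.\tag{2.8}$$

For each $l$, the sequence $k(j,l)$ is nondecreasing in $j$, and $\kappa_j=O(16^j)$. By Lemma 2.1, $\sum_{j=2}^J\omega(k(j,l),j)=O(J)$ uniformly in $l$. Since $p_j$ is nonincreasing and summable, summation by parts shows that $\sum_jp_j\omega(k(j,l),j)$ is bounded uniformly in $l$.

Thus (2.8) is summable over all pairs $(j,l)$. By the Borel–Cantelli lemma, almost surely for all large $j$, we have $Z_k^+\le Cn_j$ for every power of two $k$ in $[1,\kappa_j]$. By (2.1) this extends to all $k\le\kappa_j$, with a larger absolute constant.

For large $n$ choose $j$ with $n_{j-1}<\varepsilon n\le n_j$. Then $n\ge2^j$, so

$$k_n^2\le q_{2^j}n^3\le p_jn_j^3=\kappa_j^2.$$

Also $n_j\le8n_{j-1}<8\varepsilon n$. Hence $\limsup Z^+_{k_n}/n\le C\varepsilon$ a.s., and $\varepsilon$ is arbitrary.

Finally, (1.1) implies $\operatorname{Var}S_{n,k_n}\le2ck_n$. Therefore $|S_{n,k_n}|\le\sqrt{2c}\,Z_{k_n}$ a.s. ∎

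**Remark 2.4:** Suppose that $\operatorname{Var}G_k(t)=O(k)$ uniformly in $t$. Then the classical Glivenko–Cantelli grid argument already gives $\sup_t|G_k(t)|=O_P(k^{2/3})$. That assumption is not available here, because (1.1) controls only one average of $\Gamma_k$ for each row. Steps 2 to 4 replace it, at the cost of the factor $\omega$. Theorem 3.2 shows that the resulting logarithm is unavoidable for a fixed $k$. Lemma 2.1 shows that it cannot be incurred at every scale, which is why (1.3) contains no logarithm.

## 3 Sharpness of the Conditions

The three theorems of this section use one construction. It is a common shock model in the spirit of Marshall and Olkin (1967), in which rare, long-lasting shocks push the observations slightly upwards.

**Lemma 3.1:** *Let $r$ range over $\{1,\dots,R\}$ or over all positive integers. Let $M_r$ be nondecreasing powers of two, let $N_r,\ell_r$ be positive integers, and put $\lambda_r=\ell_r/M_r$. Suppose that $\pi_r>0$ and*

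$$8^{r+2}\le N_r\le M_r,\qquad\pi_r\lambda_r^2\le1,\qquad N_r\ell_r\pi_r\le1.\tag{3.1}$$

*Then there exist a strictly stationary associated sequence $\{X_t\}$ with any prescribed continuous marginal, disjoint index sets $\mathcal E_r$ with $N_r/2\le|\mathcal E_r|\le N_r$, nondecreasing functions $g_e$ with values in $[0,1]$, and mutually independent events $B_e$, such that for every $e\in\mathcal E_r$:*

*(a) $\Pr[B_e]\ge\ell_r\pi_r/2$;*

*(b) for $u\ge1$, with $\sup\emptyset=0$,*
$$\sum_{t\ge u}\operatorname{Cov}(g_e(X_0),g_e(X_t))\le32\sup\{\pi_{r'}\lambda_{r'}^2:2\ell_{r'}>u\},$$
*and hence $\operatorname{Var}S_k(g_e)\le65k$ for all $k$;*

*(c) for $k\ge\ell_r$, $\ \Pr[S_k(g_e)<\lambda_r/8\mid B_e]\le10^4k/\lambda_r^2$.*

*Proof: Step 1: choice of cells.* At level $r$, divide $(0,1]$ into $M_r$ equal cells of the form $(a,b]$. Introduce $N_r$ indices $e$, each owning a list of $2^r$ such cells. Let $D_e$ be the union of these cells. Let $\nu_e$ be the uniform probability measure on their right endpoints, counted with multiplicity. We want

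$$\sum_{e'\text{ of level}\le r}\nu_e(D_{e'})^2\le8\tag{3.2}$$

for at least half of the indices $e$ of each level $r$.

With the lower levels fixed, choose all entries of the level $r$ lists independently and uniformly. If $e'\ne e$ has level $r'\le r$, then $D_{e'}$ is a union of level $r$ cells of total length at most $2^{r'}/M_{r'}$. The binomial second moment gives

$$E\,\nu_e(D_{e'})^2\le2^{r'-r}/M_{r'}+4^{r'}/M_{r'}^2.$$

So the left side of (3.2) has mean at most $1+\sum_{r'\le r}(2^{r'-r}+4^{r'}/M_{r'})\le4$. By Markov's inequality a suitable choice exists. Fix it, and let $\mathcal E_r$ consist of the level $r$ indices satisfying (3.2).

*Step 2: the sequence.* For $t\in\mathbb Z$, take independent uniform variables $U_t$ and, for every index $e$, Bernoulli variables $\zeta_e(t)$ with mean $\pi_r$, where $r$ is the level of $e$. All these variables are independent. Put

$$\xi_e(t)=\max_{t-2\ell_r<u\le t}\zeta_e(u),\qquad B_e=\{\zeta_e(u)=1\text{ for some }-\ell_r<u\le0\}.$$

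The events $B_e$ are independent and satisfy (a). On $B_e$ we have $\xi_e(t)=1$ for $1\le t\le\ell_r$.

Let $b$ be the right endpoint of a level $r$ cell. Set $\chi_t(b,r)=1$ if $U_t>b$, or if some $e'$ of level at most $r$ has $\xi_{e'}(t)=1$ and owns a cell $(a',b']$ containing $b$ with $U_t>a'$. Otherwise set $\chi_t(b,r)=0$.

Order the pairs linearly: $(b_1,r_1)\preceq(b_2,r_2)$ if $b_1<b_2$, or if $b_1=b_2$ and $r_1\ge r_2$. We claim that $\chi_t$ is nonincreasing in this order. This is clear when $b_1=b_2$. So let $b_1<b_2$ and $\chi_t(b_2,r_2)=1$. If $U_t>b_1$ there is nothing to prove. Otherwise an index $e'$ with $\xi_{e'}(t)=1$ owns a cell with $a'<U_t\le b_1<b_2\le b'$. Since $b_1$ is interior to this cell and the partitions are nested, the level of $e'$ is below $r_1$. Thus $\chi_t(b_1,r_1)=1$, as claimed.

Choose positive summable weights $w(b,r)$ and define

$$X_t=\sum_{(b,r)}w(b,r)\chi_t(b,r),\qquad x(b,r)=\sum_{(b',r')\preceq(b,r)}w(b',r').$$

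The sequence $\{X_t\}$ is strictly stationary, and associated by (P1). The claim shows that $\chi_t(b,r)=1\{X_t\ge x(b,r)\}$. For $e\in\mathcal E_r$ let

$$g_e(x)=\int1\{x\ge x(b,r)\}\,\nu_e(db),\qquad W_t=g_e(X_t).$$

Note that $W_t$ does not depend on any shock of level above $r$. By (P5), the marginal can afterwards be replaced by any continuous one.

*Step 3: proof of (b).* Given all the $\zeta$'s, the variables $W_t$ are independent. The conditional mean of $W_t$ is a nondecreasing function of the $\xi_{e'}(t)$ of levels $r'\le r$. Its increment in $\xi_{e'}(t)$ is at most $\nu_e(D_{e'})/M_{r'}$. By (P3), for $t\ge1$,

$$\operatorname{Cov}(W_0,W_t)\le\sum_{e'\text{ of level }r'\le r}\frac{\nu_e(D_{e'})^2}{M_{r'}^2}\operatorname{Cov}(\xi_{e'}(0),\xi_{e'}(t)).$$

The last covariance is at most $2\ell_{r'}\pi_{r'}$, and it vanishes for $t\ge2\ell_{r'}$. Summing over $t$ and using (3.2) proves (b).

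*Step 4: proof of (c).* Let $W_t^0$ and $W_t^1$ be obtained from $W_t$ by replacing $\xi_e(t)$ with 0 and 1 respectively. Step 3 applies to both sequences. Put $\Delta=E(W_0^1-W_0^0)$.

For a cell $(a,b]$ owned by $e$, the two versions of $\chi_0(b,r)$ differ whenever $U_0\in(a,b]$ and no other $e'$ of level at most $r$ has both $\xi_{e'}(0)=1$ and $b\in D_{e'}$. By (3.1), $\Pr[\xi_{e'}(0)=1]\le2/N_{r'}$. The Cauchy–Schwarz inequality and (3.2) now give

$$M_r\Delta\ge1-\sum_{e'\text{ of level }r'\le r}\frac{2\nu_e(D_{e'})}{N_{r'}}\ge1-\Big(32\sum_{r'}N_{r'}^{-1}\Big)^{1/2}\ge\frac12.$$

On $B_e$, the sum $S_k(g_e)$ is at least

$$\Sigma=\sum_{t=1}^{\ell_r}W_t^1+\sum_{t=\ell_r+1}^kW_t^0-kEW_0.$$

This variable is independent of $B_e$, and $\operatorname{Var}\Sigma\le130k$. We may assume that $k\le10^{-4}\lambda_r^2$, since (c) is otherwise trivial. Then $k\pi_r\le10^{-4}$, and

$$E\Sigma=\Delta\big(\ell_r-k\Pr[\xi_e(0)=1]\big)\ge\Delta\ell_r(1-2k\pi_r)\ge\lambda_r/4.$$

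Chebyshev's inequality proves (c). ∎

We combine this lemma with the second moment argument of Chung and Erdős (1952). Suppose that finitely many events $A_e\subset B_e$ satisfy $\Pr[A_e\mid B_e]\ge\rho$, and let $s=\sum\Pr[B_e]$. The number of $A_e$ that occur has mean at least $\rho s$ and second moment at most $s+s^2$. Therefore

$$\Pr\Big[\bigcup A_e\Big]\ge\frac{\rho^2s}{1+s}.\tag{3.3}$$

In particular, if $\sum\Pr[B_e]=\infty$ and $\Pr[A_e\mid B_e]\to1$, then infinitely many $A_e$ occur a.s.

**Theorem 3.2:** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $k$, some strictly stationary associated sequence satisfies*

$$\Pr[Z_k\ge c_0k^{2/3}(\log k)^{1/3}]\ge c_0.$$

*Proof:* Let $M$ be the largest power of two not exceeding $(k/\log k)^{1/3}$. Apply Lemma 3.1 with

$$R=\lfloor\log_8M\rfloor-2,\qquad N_r=M_r=M,\qquad\ell_r=k,\qquad\pi_r=M^2/k^2.$$

Since $R\asymp\log k$, the sum $s\ge RM^3/(4k)$ is bounded away from zero. Let $A_e=B_e\cap\{S_k(g_e)\ge k/(8M)\}$. By (c), $\Pr[A_e\mid B_e]\ge1/2$ for large $k$. By (b), $Z_k\ge k/(8\sqrt{65}\,M)$ on each $A_e$. Now use (3.3). ∎

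**Theorem 3.3:** *Let $k_n$ be nondecreasing and suppose that (1.3) fails. Then there is a monotone array with $|X_{nj}|\le1$ that satisfies (1.1) and*

$$\limsup_{n\to\infty}S_{n,k_n}/n\ge1\quad\text{a.s.}\tag{3.4}$$

*The underlying sequence may have any continuous marginal. The array also satisfies the condition of Cox and Grimmett (1984) that $\sup_n\sum_{j>u}\operatorname{Cov}(X_{n1},X_{nj})\to0$ as $u\to\infty$.*

*Proof:* Suppose first that $\limsup k_n/n^2>0$. Use the same i.i.d. symmetric signs in all rows. The central limit theorem and the zero–one law give (3.4), and (P5) gives the marginal. So assume that $k_n=o(n^2)$.

Put $b_r=\frac12\min(1,q_{2^{8r}})$. Since (1.3) fails, $\sum b_r=\infty$. Keep only those $r\ge22$ for which $b_r\ge2^{-r}$. The series still diverges. For these $r$, choose $n_r\ge2^{8r}$ with $k_{n_r}^2\ge b_rn_r^3$. Choose also $\eta_r\in(0,1]$ with $\eta_r\to0$ and $\sum\eta_rb_r=\infty$.

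Let $\ell_r=\lceil(b_rn_r^3)^{1/2}\rceil$, so that $\ell_r\le k_{n_r}$. Let $N_r=M_r$ be the largest power of two not exceeding $\ell_r/(16n_r)$, and let $\pi_r=\eta_r/\lambda_r^2$. Then

$$8^{r+2}\le M_r\le\sqrt{n_r},\qquad\lambda_r\ge16n_r,\qquad32^{-3}\eta_rb_r\le N_r\ell_r\pi_r\le1.$$

List the retained levels in nondecreasing order of $M_r$. The $i$th of them has $M_r\ge8^{i+2}$, since fewer than $i$ levels can have a smaller value. So Lemma 3.1 applies to this list, and $\sum\Pr[B_e]=\infty$. We keep the original labels $r$.

For any $N$, the levels with $n_r\le N$ contain at most $\frac18\sqrt N\log_2N\le N$ indices in all. Proceeding in increasing order of $n_r$, we can therefore assign distinct rows $n(e)\in[n_r,2n_r]$ to all $e\in\mathcal E_r$. Use $g_e$ in row $n(e)$, and use the zero function in the other rows. Both covariance conditions follow from (b) and $\eta_r\to0$.

Let $A_e=B_e\cap\{S_{n(e),k_{n(e)}}\ge n(e)\}$. We have

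$$k_{n(e)}\ge\ell_r,\qquad\lambda_r/8\ge n(e),\qquad k_{n(e)}/\lambda_r^2\to0.$$

By (c), $\Pr[A_e\mid B_e]\to1$. Thus infinitely many $A_e$ occur a.s., which proves (3.4). ∎

We next determine how much condition (1.2) adds when it is assumed.

**Theorem 3.4:** *Let $1<\delta<2$.*

*(i) If $k_n=O(n^\gamma)$ with $0\le\gamma<1+\delta/2$, then $S_{n,k_n}/n\to0$ a.s. for every array with centred, strictly stationary associated rows satisfying (1.1) and (1.2).*

*(ii) For $\gamma=1+\delta/2$, there is a monotone array with $|X_{nj}|\le1$ and $k_n=O(n^\gamma)$ that satisfies (1.1), (1.2) and (3.4).*

*Proof:* Write $y_m=S_{m^2,k_{m^2}}$ and $d_m=\max_{m^2<j\le(m+1)^2}|S_{j,k_j}-y_m|$.

(i) We have $\|y_m\|_2=O(m^\gamma)$ and $\|d_m\|_2=O(m^{2-\delta/2})$. Since $\delta>1$, $d_m/m^2\to0$ a.s. As in the familiar Sobolev–Gallagher inequality,

$$\max_{L\le m\le2L}y_m^2\le y_L^2+\sum_{m=L}^{2L-1}d_m(|y_m|+|y_{m+1}|).$$

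The right side has mean $O(L^{2\gamma}+L^{3+\gamma-\delta/2})$, and both exponents are below 4. The Borel–Cantelli lemma along $L=2^i$ gives $y_m/m^2\to0$ a.s. This proves (i).

(ii) Here $3/2<\gamma<2$. For a large integer $A$ put

$$n_r=2^{Ar},\qquad\ell_r=\lceil n_r^\gamma\rceil,\qquad N_r=\lfloor n_r^{2-\gamma}\rfloor.$$

Let $M_r$ be the largest power of two not exceeding $\ell_r/(16n_r)$, and let $\pi_r=\lambda_r^{-2}$. Since $0<2-\gamma<\gamma-1$, (3.1) holds when $A$ is large. Also $N_r\ell_r\pi_r$ is bounded away from zero.

Let $k_n=\ell_r$ for $n_r\le n<n_{r+1}$, and let $k_n=1$ for $n<n_1$. Put $H_r=\lfloor n_r/(2N_r)\rfloor$, so that $H_r\asymp n_r^{\gamma-1}$. Assign the row $n(e)=n_r+(2i-1)H_r$ to the $i$th member $e$ of $\mathcal E_r$. In row $n$ use the function

$$\sum_r\sum_{e\in\mathcal E_r}\big(1-|n-n(e)|/H_r\big)_+\,g_e.$$

At most one term is nonzero, so (1.1) holds. The rows $n(e)$ give (3.4), exactly as in the proof of Theorem 3.3.

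For $n_r\le n<2n_r$,

$$\|S_{n+1,k_{n+1}}-S_{n,k_n}\|_2\le\sqrt{65\ell_r}/H_r=O(n^{1-\gamma/2}),$$

and the difference vanishes for all other $n$. Minkowski's inequality gives $\|d_m\|_2=O(m^{3-\gamma})$. This is (1.2), because $6-2\gamma=4-\delta$. ∎

**Remark 3.5:** It is essential in Theorem 2.3 that the $X_j$ are real valued. For coordinatewise nondecreasing functions of i.i.d. associated pairs, the strong law can fail under (1.1) even with $k_n=n$.

Let $n_r=2^{2^r}$, $r\ge1$. Layer $r$ consists of the points $z_n=(r+1/n,\,r-1/n)$, $n_r\le n<2n_r$. Give each of them mass $1/(4n_r^2)$, and put the remaining mass at the origin. If two increasing subsets of the support are not nested, then each consists of part of the same layer $r$ together with all higher layers. Each then has probability at most $1/(2n_r)$, while their intersection has probability at least $1/(4n_r^2)$. So this law is associated, and an i.i.d. sequence drawn from it is associated by (P1).

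Take $g_n(z)=n_r1\{z\ge z_n\}$ for $n_r\le n<2n_r$, and $g_n=0$ otherwise. Then $Eg_n^2\le1$ and $nEg_n\le2$. The events that some observation with index in $(n_{r-1},n_r]$ falls in layer $r$ are independent, with probabilities bounded away from zero. Hence a.s. $S_{n,n}\ge n/2-2$ infinitely often.

## 4 Applications

**Corollary 4.1:** *For every real, strictly stationary associated sequence and every $\beta>1/3$,*

$$Z_k=o\big(k^{2/3}(\log k)^\beta\big)\quad\text{a.s.}$$

*For some such sequence this fails with $\beta=1/3$.*

*Proof:* Take nondecreasing $k_n\sim n^{3/2}(\log n)^{-3\beta/2}$. Then $q_n\asymp(\log n)^{-3\beta}$, $n\asymp k_n^{2/3}(\log k_n)^\beta$ and $k_{n+1}/k_n\to1$. For $\beta>1/3$ apply Theorem 2.3(ii) and (2.1). For $\beta=1/3$ apply Theorem 3.3. ∎

Now let the kernel $K$ be a right continuous probability density of bounded variation. Write $K=K_1-K_2$, with $K_1,K_2$ bounded, nondecreasing and right continuous. For deterministic bandwidths $h_n>0$, the kernel density estimator is $f_n=f_n^{(1)}-f_n^{(2)}$, where

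$$f_n^{(i)}(x)=\frac1{nh_n}\sum_{j=1}^nK_i\Big(\frac{x-X_j}{h_n}\Big).$$

Put $\sigma_n(x)=\sum_{i=1}^2\{\operatorname{Var}f_n^{(i)}(x)\}^{1/2}$.

**Corollary 4.2:** *Let $\{X_j\}$ be strictly stationary and associated, with a bounded marginal density $f$ that is continuous at $x$. If $h_n\to0$ and $\sigma_n(x)=O(n^{-1/6}(\log n)^{-\beta})$ for some $\beta>1/3$, then $f_n(x)\to f(x)$ a.s.*

*Proof:* By the definition of $Z_n$, we have $|f_n(x)-Ef_n(x)|\le\sigma_n(x)Z_n/\sqrt n$ a.s. This tends to zero by Corollary 4.1. Dominated convergence gives $Ef_n(x)\to f(x)$. ∎

**Remark 4.3:** No regularity of the sequence $h_n$ is required, and estimators with different bandwidths are never compared. Condition (1.2) does call for such a comparison, whereas the estimate (3.9) of Dewan and Prakasa Rao (1997) concerns partial sums within one row.

If the empirical distribution function has variance $O(1/n)$ uniformly in its argument, Minkowski's inequality gives $\sigma_n(x)=O(n^{-1/2}h_n^{-1})$. Corollary 4.2 then covers $h_n\asymp n^{-\alpha}$ for $0<\alpha<1/3$. Unlike (1.3), this bandwidth range is not claimed to be optimal.

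## References

Atchadé YF (2009) A strong law of large numbers for martingale arrays. arXiv:0905.2761

Bagai I, Prakasa Rao BLS (1991) Estimation of the survival function for stationary associated processes. Statist Probab Letters 12: 385–391

Birkel T (1989) A note on the strong law of large numbers for positively dependent random variables. Statist Probab Letters 7: 17–20

Chung KL, Erdős P (1952) On the application of the Borel–Cantelli lemma. Trans Amer Math Soc 72: 179–186

Cox JT, Grimmett G (1984) Central limit theorems for associated random variables and the percolation model. Ann Probab 12: 514–528

Dewan I, Prakasa Rao BLS (1997) Remarks on the strong law of large numbers for a triangular array of associated random variables. Metrika 45: 225–234

Esary J, Proschan F, Walkup D (1967) Association of random variables, with applications. Ann Math Statist 38: 1466–1474

Lita da Silva J (2019) Strong laws of large numbers for arrays of row-wise extended negatively dependent random variables. arXiv:1904.01327

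Marshall AW, Olkin I (1967) A multivariate exponential distribution. J Amer Statist Assoc 62: 30–44

Newman CM (1980) Normal fluctuations and the FKG inequalities. Commun Math Phys 74: 119–128

Newman CM (1984) Asymptotic independence and limit theorems for positively and negatively dependent random variables. In: Tong YL (Ed) Inequalities in Statistics and Probability. IMS, Hayward, CA 127–140

Newman CM, Wright AL (1981) An invariance principle for certain dependent sequences. Ann Probab 9: 671–675

Rüschendorf L (2009) On the distributional transform, Sklar's theorem, and the empirical copula process. J Statist Plann Inference 139: 3921–3927

Sangaré H, Lo GS (2015) A general strong law of large numbers and applications to associated sequences and to extreme value theory. arXiv:1506.08304

Sangaré H, Lo GS, Traoré MCM (2019) Arbitrary functional Glivenko–Cantelli classes and applications to different types of dependence. arXiv:1907.03625

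Shao QM, Yu H (1996) Weak convergence for weighted empirical processes of dependent sequences. Ann Probab 24: 2098–2127

Yu H (1993) A Glivenko–Cantelli lemma and weak convergence for empirical processes of associated sequences. Probab Theory Related Fields 95: 357–370
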